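# Cons-Free Nominal Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logic program is cons-free if it may take its input apart but may not apply function symbols to build new data. First-order programs of this kind characterize polynomial time. We determine what they compute when terms contain names and binders. We consider name-restricted cons-free nominal logic programs, run on ground inputs, over any finite signature with one name type. Resolution with nominal unification and resolution with equivariant unification each capture a deterministic time class exactly. The first time bound is exponential in the number of enclosing binders that a subterm refers to. The second is factorial in the number of names free in a subterm. On lists of names the first rule captures polynomial time, while the second decides EXPTIME-complete problems. The rules also differ on closed λ-terms. They have the same power on a data type exactly when its terms have boundedly many name leaves.

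> [A] cons-free program is read-only: data structures cannot be created or altered, only read from the input.
>
> — Kop and Simonsen [2016]

## 1. INTRODUCTION

A Prolog program that only passes around subterms of a ground query can make polynomially many different calls. With tabling it therefore runs in polynomial time. Conversely, rules that create no terms suffice for every property decidable in time polynomial in the number of distinct subterms of the input [Givan and McAllester 2002].

Several of the nominal logic programs of Cheney and Urban [2008] are read-only in the same sense. Among them are α-inequivalence, the relational form of substitution, and their last example:

```
spec(monoTy(T), [], T).
spec(polyTy(⟨a⟩P), [a|L], T) :- a # L, spec(P, L, T).
```

Cheney and Urban describe two ways to run such a program. In *≈-resolution*, the names of a clause are chosen fresh for the goal and the head is matched up to α-equivalence. This is the rule of αProlog, and it needs only nominal unification. In *∼-resolution*, the head is matched up to a permutation of names as well. This rule is complete for nominal logic, but needs equivariant unification. On a ground goal, the second clause for `spec` applies only under ∼-resolution, since `a` must be a name already in the list.

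We ask what read-only programs can compute under each rule. The first-order counting argument does not survive: opening two abstractions involves a choice between one name and two, and the resulting terms remember that choice. So binders serve as memory. The amount of memory turns out to depend on the rule.

For an input term $t$, let $w$ be the largest number of names free in a subterm. Let $b$ be the largest number of enclosing binders to which one subterm refers. Let $N$ count the subterms up to permutations of names, and let $M$ count them up to renamings of bound names that preserve the order of the binders. Both $N$ and $M$ are at most the size of $t$. Our main result concerns name-restricted cons-free programs over a finite signature with one name type, and machines that receive $t$ with its subterms shared:

> Under ≈-resolution, these programs define exactly the sets of ground terms decidable in time polynomial in $2^bM$. Under ∼-resolution, they define exactly those decidable in time polynomial in $w!\,N$.

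In particular, some of these programs have no equivalent of the same kind under ≈-resolution, however they are rewritten. This needs no complexity-theoretic assumption.

The paper is organized as follows.

- Section 2 shows by example how names store information.
- Section 3 defines the programs, their two meanings, and the size measures.
- Section 4 proves the characterization. The upper bound for ≈-resolution rests on the fact that the names in a term stay almost sorted by age. For the lower bounds, we use pairs of subterms as numerals.
- Section 5 derives the separations and determines the data types on which they occur. It also shows that allowing variables in swappings closes the gap.
- Section 6 discusses previous work, and Section 7 concludes.

Two routine programs are verified in the appendix.

## 2. PROGRAMMING WITHOUT CONSTRUCTORS

In clauses, capital letters are variables and `a`, `c`, `d` are names.

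*Example 2.1 (Binders as bits).* Represent quantified Boolean formulas in negation normal form, using abstractions for the quantifiers. The following program evaluates a closed formula under ≈-resolution, without an environment and without substitution. A semicolon abbreviates two clauses.

```
valid(F)                             :- ev(F,F,F).
ev(pos(A), pos(A), Z).
ev(neg(A), Y, neg(A)).
ev(and(X,X'), and(Y,Y'), and(Z,Z'))  :- ev(X,Y,Z), ev(X',Y',Z').
ev(or(X,X'),  or(Y,Y'),  or(Z,Z'))   :- ev(X,Y,Z); ev(X',Y',Z').
ev(forall(X), forall(Y), forall(Z))  :- yes(X,Y,Z), no(X,Y,Z).
ev(exists(X), exists(Y), exists(Z))  :- yes(X,Y,Z); no(X,Y,Z).
yes(⟨a⟩X, ⟨a⟩Y, ⟨d⟩Z)                :- ev(X,Y,Z).
no(⟨a⟩X, ⟨d⟩Y, ⟨a⟩Z)                 :- ev(X,Y,Z).
```

The program walks down three copies of the formula. A variable is true if the first two copies were opened with the same name, and false if the first and third were. Thus a structural recursion solves a PSPACE-complete problem.

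*Example 2.2 (Permutations as data).* Consider the clause

```
sw(a, d, V) :- q((a d)·V).
```

Under ≈-resolution it never applies, because `a` and `d` must be fresh for the goal. Under ∼-resolution it exchanges any two given distinct names in `V`. A program holding two copies of a list of $n$ distinct names can use such a clause to reach $n!$ inequivalent states.

We shall show that these two examples give the right orders of magnitude.

## 3. NOMINAL TERMS, CONS-FREE PROGRAMS, AND SIZE MEASURES

### 3.1 Terms

Fix one name type $\nu$, finitely many data types $\delta$, and finitely many function symbols $f:\vec\sigma\to\delta$, where $\sigma::=\nu\mid\delta\mid\langle\nu\rangle\sigma$. Constants are nullary function symbols. Terms are given by

$$u ::= X\mid a\mid f(\vec u)\mid\langle a\rangle u\mid(a\;d)\cdot u .$$

They are *name-restricted*: only names, and not variables, are abstracted or swapped.

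A *value* is a ground term modulo α-equivalence, with its swappings carried out. We write $\mathrm{supp}(v)$ for the set of names free in $v$, and $a\#v$ for $a\notin\mathrm{supp}(v)$. For tuples of values, $\vec u\sim\vec v$ means that $\pi\cdot\vec u=\vec v$ for some permutation $\pi$ of names. The classes of $\sim$ are *orbits*. A set is *equivariant* if it is a union of orbits.

Let $\bar v$ list $\mathrm{supp}(v)$ in order of leftmost free occurrence. The *rank* $\mathrm{rk}(a,v)$ is the index of $a$ in $\bar v$, counting from 1, or 0 if $a\#v$. We use three elementary facts.

- **(F1)** We have $\overline{\pi\cdot v}=\pi\cdot\bar v$, and $\pi\cdot v=v$ if and only if $\pi$ fixes each name of $\mathrm{supp}(v)$. Hence $v$ is determined by its orbit and $\bar v$.
- **(F2)** If $v$ is an abstraction and $c\#v$, there is a unique value $v@c$ with $v=\langle c\rangle(v@c)$. We call this *opening* $v$ at $c$.
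- **(F3)** Let $\vec e$ and $\vec e\,'$ be equally long lists of distinct names of $\mathrm{supp}(v)$. If $\langle\vec e\rangle v=\langle\vec e\,'\rangle v$, then $\vec e=\vec e\,'$. Indeed, a free occurrence of $e_i$ in $v$ is captured by the $i$th binder on the left, and so also on the right.

The *children* of $f(\vec v)$ are the $v_i$. The child of an abstraction $v$ is $v@c$ for a fresh $c$. Names have no children.

### 3.2 Programs

*Definition 3.1.* A clause $A\mathbin{:\!-}B_1,\dots,B_m,C_1,\dots,C_l$, with atoms $A,B_i$ and constraints $C_j$, is *cons-free* if:

1. each $C_j$ has the form $u\approx u'$, $u\,\#\,u'$ or $u\sim u'$; and
2. every argument of every $B_i$ and $C_j$ is generated by
$$u::=a\mid h\mid\langle a\rangle u\mid(a\;d)\cdot u,$$
where $h$ ranges over the subterms of the arguments of $A$.

A *program* is a finite set of well-typed cons-free clauses.

The left side of a freshness constraint may be a variable of type $\nu$, as it may in αProlog. Every variable of a cons-free clause occurs in its head.

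An *instance* of a clause is obtained by renaming its names injectively and then substituting values for its variables. The renamed names are the *clause names* of the instance. They may occur in the substituted values. The instance is *fresh* if its clause names are fresh for its head.

For a program $\Delta$, let $H^\sim(\Delta)$ be the least set of ground atoms closed under the instances whose constraints are true. Define $H^\approx(\Delta)$ in the same way using only fresh instances. Both sets are equivariant. The first is the least Herbrand model, which ∼-resolution computes. The second consists of the ground atoms provable by ≈-resolution [Cheney and Urban 2008, Sections 4 and 5.3].

Throughout, $\circ$ stands for $\approx$ or $\sim$. A relation is *$\circ$-definable* if it equals $\{\vec v\mid q(\vec v)\in H^\circ(\Delta)\}$ for some program $\Delta$ and predicate $q$.

To *guard* a clause is to add the constraint $a\#h$ for each of its names $a$ and each head argument $h$. Guarding preserves cons-freeness. If $\Delta^g$ results from guarding every clause of $\Delta$, then

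$$H^\approx(\Delta)=H^\approx(\Delta^g)=H^\sim(\Delta^g).$$

So every ≈-definable relation is ∼-definable.

### 3.3 Size measures

Let $t$ be a value of a data type. Write it with bound names distinct from each other and from the free names. Its *positions* are its function symbol nodes, abstraction nodes and name leaves. The binding occurrence of a name is not a leaf. Let $|t|$ be the number of positions.

For a position $p$, let $t_p$ be the subterm at $p$. Let $\beta_p$ list $\mathrm{supp}(t_p)\setminus\mathrm{supp}(t)$ in the order of the binders, outermost first. The *closure* of $p$ is the pair $(|\beta_p|,\langle\beta_p\rangle t_p)$. If $\rho$ maps $\beta_p$ injectively to names outside $\mathrm{supp}(t)$, we write $\rho(t_p)$ for the renamed subterm.

*Definition 3.2.* Let $N(t)$ be the number of orbits of the subterms $t_p$, and let $M(t)$ be the number of distinct closures. Put

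$$w(t)=\max_p|\mathrm{supp}(t_p)|,\qquad b(t)=\max_p|\beta_p|,$$

$$\kappa_\approx(t)=2^{b(t)}M(t),\qquad\kappa_\sim(t)=w(t)!\,N(t).$$

Clearly $N\le M\le|t|$. Each free name of $t$ contributes its own closure, so $|\mathrm{supp}(t)|\le M$ and $w\le b+M$.

Programs cannot distinguish two occurrences of one subterm. As in the first-order case, an exact characterization must therefore present the input with sharing.

*Definition 3.3.* The *diagram* of $t$ has one node for each orbit of subterms of $t$. The node of $v$ is labeled with the type of $v$, its outermost symbol (a function symbol, "name" or "abstraction"), and $|\mathrm{supp}(v)|$. For the $i$th child $v_i$ of $v$, it has an $i$th edge to the node of $v_i$. This edge is labeled with the list of the numbers $\mathrm{rk}(a,v)$ for $a$ in $\overline{v_i}$.

A zero in an edge label marks the name just opened. The diagram depends only on the orbit of $t$ and can be computed from $t$ in polynomial time. From the diagram one can compute $|t|$ in polynomial time, and a member of the orbit of $t$ in time polynomial in $|t|$. Its size is polynomial in $N(w+1)$, hence polynomial in each of $\kappa_\approx$ and $\kappa_\sim$.

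A set $L$ of values of type $\delta$ is *decidable in time polynomial in $\kappa$* if there are a deterministic Turing machine and a constant $e$ with the following property. Given the diagram of $t$, with its nodes listed in any order, the machine decides whether $t\in L$ within $e\,\kappa(t)^e$ steps. Such a set is necessarily equivariant.

## 4. EXPRESSIVENESS

We first bound the number of calls that a program can make, up to permutation. We then show that programs can order the orbits, and can quantify over a domain whose size is polynomially related to that bound or larger. A classical theorem on Datalog completes the argument.

### 4.1 Upper bounds

Fix a program and a query $\mathit{main}(t)$. Choose constants $r,k,K\ge1$ such that each clause has at most $r$ names, each predicate has at most $k$ arguments, and the type of each term in the program begins with at most $K$ abstractions.

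An atom $A$ *∼-calls* $B$ if some instance has head $A$ and body atom $B$. It *≈-calls* $B$ if some fresh instance does. An atom is *$\circ$-reachable* if a chain of $\circ$-calls leads to it from $\mathit{main}(t)$.

For a set $E$ of names, the *$E$-operations* on values are:

- projection, $f(\vec v)\mapsto v_i$;
- opening at a name of $E$;
- abstraction of a name of $E$;
- swapping two names of $E$.

**Lemma 4.1.** *In an instance with clause names $E$, the value of every subterm is obtained by $E$-operations from a head argument or from a name of $E$. All intermediate results are values of subterms of the instance.*

*Proof.* Descend from a head argument. The value of $h_i$ is a projection of the value of $f(\vec h)$. The value of $h$ is obtained from that of $\langle a\rangle h$ by opening at $a$, and from that of $(a\;d)\cdot h$ by swapping. This covers the subterms of the head. The body applies only abstractions and swappings to these subterms and to names. ∎

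Every value has the form $\langle\vec c\rangle s$, where $\vec c$ is a list of distinct names and the *core* $s$ is a name or has a data type.

**Proposition 4.2.** *The number of orbits of ∼-reachable atoms is polynomial in $\kappa_\sim(t)$.*

*Proof.* Consider the property that the core is a name or lies in the orbit of some $t_p$. Projection preserves it, and the other operations do not change the orbit of the core. By Lemma 4.1, it holds for every argument of a reachable atom.

By (F1), such an argument is determined by the orbit of $s$ and the lists $\vec c$ and $\bar s$. For a whole atom, these lists have total length at most $\ell=k(K+w+1)$. After a permutation, their entries lie in a fixed set of $\ell$ names. So each predicate contributes at most $(N+1)^k\ell^\ell$ orbits. This is polynomial in $w!\,N$, because $w^w\le(w!)^2$. ∎

Under ≈-resolution, a name can be used to open an abstraction only in the step that introduces it. A program can postpone an opening by abstracting the name again, but its types allow only $K$ openings to be pending in one argument. This forces an almost sorted order.

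**Proposition 4.3.** *The number of orbits of ≈-reachable atoms is polynomial in $\kappa_\approx(t)$.*

*Proof.* Consider a chain of ≈-calls $\mathit{main}(t)=A_0,A_1,\dots,A_n$, whose $i$th step has clause names $E_i$.

We may assume that $\mathrm{supp}(t),E_1,\dots,E_n$ are pairwise disjoint. To arrange this, take $i=1,\dots,n$ in turn, and apply to steps $i,\dots,n$ a permutation that fixes $A_{i-1}$ and moves $E_i$ to unused names. Such a permutation exists because $E_i$ is fresh for $A_{i-1}$. The orbit of $A_n$ does not change.

Give the names of $E_i$ the *date* $i$. Give all remaining names outside $\mathrm{supp}(t)$ the date $\infty$. A *presentation at stage $i$* of a value $v$ is an equation

$$v=\langle\vec c\rangle\,\rho(t_p)$$

in which $t_p$ has a data type, $\vec c$ is a list of at most $K$ distinct names of date $\infty$, and $\rho$ is an injection from $\beta_p$ into $E_1\cup\dots\cup E_i\cup\vec c$. We also require:

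> (∗) Each $x$ in $\beta_p$ is preceded in $\beta_p$ by at most $r+K$ entries $y$ with $\mathrm{date}(\rho y)\ge\mathrm{date}(\rho x)$.

*Claim.* Each argument of $A_i$ whose core is not a name has a presentation at stage $i$.

The claim holds for $A_0$, and a presentation at stage $i-1$ is also one at stage $i$. No operation turns a core that is a name into one that is not. By Lemma 4.1, it thus suffices to apply one $E_i$-operation to a value presented at stage $i$.

- *Swapping $a,d\in E_i$.* Replace $\rho$ by $(a\;d)\rho$.
- *Abstraction of $a\in E_i$.* Choose $c\notin\vec c$ of date $\infty$. Then $c\#v$, so $\langle a\rangle v=\langle c\rangle((a\;c)\cdot v)$. Put $c$ in front of $\vec c$ and replace $\rho$ by $(a\;c)\rho$.
- *Opening at $a\in E_i$.* Here $a\#v$, so $a$ is not in the range of $\rho$. Delete $c_1$ from $\vec c$ and replace $\rho$ by $(a\;c_1)\rho$.
- *Projection.* Here $\vec c$ is empty. The chosen component of $t_p$ is $\langle x_1\dots x_j\rangle t_q$, with core $t_q$. If $t_q$ is a name, there is nothing to prove. Otherwise, extend $\rho$ by sending $x_1,\dots,x_j$ to distinct names of date $\infty$, which form the new $\vec c$. Then restrict $\rho$ to $\beta_q$, which is a sublist of $\beta_p\,x_1\dots x_j$.

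The new $\vec c$ has length at most $K$, since the result has the type of a term of the program.

It remains to check (∗) for an entry $x$ of the new list. If the image of $x$ has date at least $i$, then every $y$ counted in (∗) has its image in $E_i\cup\vec c$. This set has at most $r+K$ elements. Suppose instead that the image of $x$ has date less than $i$. Then $x$ had the same image before the operation, and no entry has been inserted in front of it. Each entry preceding $x$ either keeps its image, or has an image of date at least $i$ both before and after. So the count for $x$ has not increased. This proves the claim.

Now take presentations of the arguments of $A_n$. Write the arguments whose core is a name with binders of date $\infty$. Let $U$ consist of the names outside $\mathrm{supp}(t)$ that occur in a list $\vec c$, in the range of a map $\rho$, or as a core. Then $|U|\le\ell=k(K+b+1)$.

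Order $U$ by date, breaking ties arbitrarily. By a permutation fixing $\mathrm{supp}(t)$, map $U$ in order into a fixed ordered set of $\ell$ names outside $\mathrm{supp}(t)$. By (∗), each entry of a list $\rho(\beta_p)$ is now preceded by at most $r+K$ larger entries.

A list of distinct elements of an ordered set is determined by its set of entries together with, for each index, the number of larger entries before that index. So there are at most $2^\ell(r+K+1)^b$ possibilities for $\rho(\beta_p)$. The value $\rho(t_p)$ is determined by this list and the closure of $p$, by successive openings. There are at most $\ell^K$ choices for $\vec c$, and at most $\ell+M$ choices for a core that is a name. Each predicate therefore contributes at most

$$\Bigl(\ell^K\bigl(M\,2^\ell(r+K+1)^b+\ell+M\bigr)\Bigr)^k$$

orbits, which is polynomial in $2^bM$. ∎

**Theorem 4.4 (Upper Bounds).** *Every $\circ$-definable set of values of a data type is decidable in time polynomial in $\kappa_\circ$.*

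*Proof.* Store a value $\langle\vec c\rangle s$ as the list $\vec c$, the diagram node of $s$ (or a tag if $s$ is a name), and the list $\bar s$. The proof of Proposition 4.2 shows that this covers every value that arises.

Projection follows edges of the diagram, and the other operations act on the two lists. Freshness is read off the lists. By (F1), equality is tested by comparing stored forms after renaming both lists $\vec c$ to the same new names. To get a canonical form for the orbit of a tuple, rename the lists $\vec c$ apart from everything else, and then rename all names in order of first appearance. This also decides $\sim$. All of these procedures take time polynomial in the size of the diagram.

Given an atom $A$ and a clause, there are at most $(|\mathrm{supp}(A)|+r)^r$ choices of clause names, up to permutations fixing $A$. For $\approx$ we keep only the fresh choices. For each choice, descend through the head as in Lemma 4.1, checking function symbols, names, repeated variables, and the freshness needed for each opening. This either fails or finds the only possible substitution. Then evaluate the constraints and compute the orbits of the body atoms.

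Starting from $\mathit{main}(t)$, this generates a propositional Horn program whose letters are orbits of reachable atoms. Since $H^\circ$ is equivariant, that program derives the orbit of $\mathit{main}(t)$ exactly when $\mathit{main}(t)\in H^\circ$. By Propositions 4.2 and 4.3, it can be built and solved in time polynomial in $\kappa_\circ(t)$. ∎

### 4.2 Ordering the orbits

We now turn to writing programs. *From here on, every displayed clause is understood to be guarded, unless it is marked otherwise.* Constructions that use only guarded clauses work for both meanings.

Call a relation *$\circ$-testable* if both it and its complement are $\circ$-definable. We omit $\circ$ when it is fixed. Predicates are overloaded on the finitely many types that subterms of values of data types can have. Thus a displayed clause stands for finitely many typed clauses.

Definable relations are closed under conjunction, disjunction and rearrangement of arguments, so testable relations are closed under Boolean operations. Each construction below mentions a given relation $\varphi$ only in clause bodies, and its correctness does not depend on how $\varphi$ is defined. It can therefore be used inside a positive recursive definition, whose meaning is the union of its finite stages. We write such definitions with $\Leftarrow$.

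The next two lemmas are proved in Appendix A.

**Lemma 4.5.** *Equality of names and freshness are testable. If $\varphi(\vec Z,A)$ is definable and $V$ is among $\vec Z$, then $\exists A\in\mathrm{supp}(V).\varphi$ and $\forall A\in\mathrm{supp}(V).\varphi$ are definable.*

**Lemma 4.6.** *The relation $\mathrm{rk}(A,U)<\mathrm{rk}(B,V)$ is testable.*

No equivariant relation linearly orders the names. Orbits, however, can be ordered.

**Proposition 4.7.** *For each sequence of types, there is a linear order on the orbits of tuples of those types such that both $\vec U\sim\vec V$ and "the orbit of $\vec U$ precedes that of $\vec V$" are testable.*

*Proof.* For a tuple $\vec v=(v_1,\dots,v_n)$, let

$$O(\vec v)=\{(\mathrm{rk}(a,v_1),\dots,\mathrm{rk}(a,v_n))\mid a\in\mathrm{supp}(\vec v)\}.$$

Define keys of values and of tuples by recursion on size:

$$\mathrm{key}(a)=*,\qquad\mathrm{key}(f(\vec v))=(f,\mathrm{Key}(\vec v)),\qquad\mathrm{key}(\langle c\rangle v)=\mathrm{Key}(v,c),$$

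$$\mathrm{Key}(\vec v)=(\mathrm{key}(v_1),\dots,\mathrm{key}(v_n),O(\vec v)).$$

By induction, keys are invariant under permutations. In particular, the key of an abstraction does not depend on the choice of $c$.

Conversely, equal keys imply equal orbits, again by induction. The only case needing an argument is that of tuples. A name of $\mathrm{supp}(\vec u)$ is determined by its vector of ranks. So if $O(\vec u)=O(\vec v)$, there is one permutation $\pi$ taking every list $\overline{u_i}$ to $\overline{v_i}$. If also $u_i\sim v_i$, then (F1) gives $\pi\cdot u_i=v_i$.

Order the function symbols arbitrarily. Put $O<O'$ if the lexicographically least vector in their symmetric difference lies in $O'$. This linearly orders the finite sets of vectors. Finally, order keys lexicographically.

Comparing the rank vectors of two names is a Boolean combination of rank comparisons. Hence $O(\vec U)=O(\vec V)$ and $O(\vec U)<O(\vec V)$ can be expressed by quantifying over supports, and are testable by Lemmas 4.5 and 4.6. The comparison of keys of tuples is given by

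$$\mathit{Eq}(\vec U;\vec V)\Leftarrow\bigwedge_i\mathit{eq}(U_i,V_i)\wedge O(\vec U)=O(\vec V),$$

$$\mathit{Less}(\vec U;\vec V)\Leftarrow\bigvee_i\Bigl(\mathit{less}(U_i,V_i)\wedge\bigwedge_{j<i}\mathit{eq}(U_j,V_j)\Bigr)\vee\Bigl(\bigwedge_i\mathit{eq}(U_i,V_i)\wedge O(\vec U)<O(\vec V)\Bigr).$$

For single values we use the following clauses, where `Xs` and `Ys` are sequences of variables.

```
eq(A, B).                                  (A, B of type ν)
eq(f(Xs), f(Ys))    :- Eq(Xs; Ys).
eq(⟨c⟩X, ⟨c⟩Y)      :- Eq(X,c; Y,c).
less(f(Xs), g(Ys)).                        (f before g)
less(f(Xs), f(Ys))  :- Less(Xs; Ys).
less(⟨c⟩X, ⟨c⟩Y)    :- Less(X,c; Y,c).
```

By induction on size, these predicates define equality and strict comparison of keys. The order is linear, so their complements are definable too. ∎

### 4.3 Pairs of subterms as numerals

Fix the input $t$. A *move* from a pair of values $(u,v)$ replaces one component by a child. If both components are abstractions, a move may also replace the pair by $(u@c,v@c)$. The name used for an opening must be fresh for $t$, $u$ and $v$.

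*Definition 4.8.* Let $D_\approx(t)$ be the set of pairs reachable from $(t,t)$ by moves. Let

$$D_\sim(t)=\{(u,\pi\cdot v)\mid(u,v)\in D_\approx(t),\ \pi\text{ moves only names of }\mathrm{supp}(u)\}.$$

Two pairs $(u,v)$ and $(u',v')$ are *equivalent* if $(t,u,v)\sim(t,u',v')$.

Each $D_\circ(t)$ is a union of finitely many equivalence classes, and $D_\approx(t)\subseteq D_\sim(t)$.

**Lemma 4.9.** *Let $\rho$ and $\rho'$ map $\beta_p$ and $\beta_q$ injectively to names outside $\mathrm{supp}(t)$. Suppose that the names common to the lists $\rho(\beta_p)$ and $\rho'(\beta_q)$ occur in the same order in both. Then $(\rho(t_p),\rho'(t_q))\in D_\approx(t)$.*

*Proof.* Extend $\rho$ and $\rho'$ to all binders above $p$ and $q$ respectively, using pairwise distinct new names. Move the first component toward $p$ and the second toward $q$, opening each binder at its assigned name. A component that arrives at a common name waits for the other. By the hypothesis on order, the other component next waits at the same name, and both are then opened together. Each name is used in only one move, so it is fresh when used. ∎

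In particular, $D_\approx(t)$ contains $(t_p,t_p)$. It also contains $(t_p,a)$ for each $a\in\mathrm{supp}(t_p)$: take $q$ to be a leaf labeled $a$.

**Proposition 4.10.** *The set $D_\circ(t)$ has at least $\sqrt{\kappa_\circ(t)}$ classes.*

*Proof.* Since $N\le M$, it suffices to find $2^b$ classes in $D_\approx$, then $M$ classes in $D_\approx$, and $w!$ classes in $D_\sim$.

(1) Choose $p$ with $|\beta_p|=b$. For a subset $J$ of $\beta_p$, let $\rho_J$ fix $J$ and send the other entries to new names. By Lemma 4.9, the pair $(u,v)=(t_p,\rho_J(t_p))$ lies in $D_\approx$. The set $\{\mathrm{rk}(a,u)\mid a\in\mathrm{supp}(u)\cap\mathrm{supp}(v)\}$ depends only on its class, and determines $J$.

(2) For each orbit of pairs $(t,t_q)$, select one position $q$. Given $p$, let $q$ be the position selected for the orbit of $(t,t_p)$. Then $|\beta_q|=|\beta_p|$. Let $v_p$ result from $t_q$ by renaming $\beta_q$ to $\beta_p$ in order. Lemma 4.9 gives $(t_p,v_p)\in D_\approx$. We show that the class of this pair determines the closure of $p$.

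Suppose that $\pi$ fixes $t$ and maps $(t_p,v_p)$ to $(t_{p'},v_{p'})$. Then $p$ and $p'$ have the same selected position $q$, so $|\beta_p|=|\beta_{p'}|$ and

$$\langle\beta_p\rangle v_p=\langle\beta_q\rangle t_q=\langle\beta_{p'}\rangle v_{p'}.$$

The support of this value is contained in $\mathrm{supp}(t)$, so $\pi$ fixes it by (F1). Hence $\langle\pi\cdot\beta_p\rangle v_{p'}=\langle\beta_{p'}\rangle v_{p'}$, and (F3) gives $\pi\cdot\beta_p=\beta_{p'}$. For the same reason, $\pi$ fixes $\langle\beta_p\rangle t_p$. Therefore

$$\langle\beta_p\rangle t_p=\pi\cdot\langle\beta_p\rangle t_p=\langle\beta_{p'}\rangle t_{p'}.$$

(3) Choose $p$ with $|\mathrm{supp}(t_p)|=w$. The pairs $(t_p,\pi\cdot t_p)$, for the $w!$ permutations $\pi$ of this support, lie in $D_\sim$. By (F1) they are distinct, and a permutation fixing $t_p$ fixes each of them. So they are inequivalent. ∎

A program cannot store these domains, but it can quantify over them.

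**Proposition 4.11.** *Let $\varphi(\vec Z,U,V)$ be $\circ$-definable, where the first parameter in $\vec Z$ holds the input $t$. There are $\circ$-definable relations in $\vec Z$ that express*

$$\exists(u,v)\in D_\circ(t).\ \varphi(\vec z,u,v)\qquad\text{and}\qquad\forall(u,v)\in D_\circ(t).\ \varphi(\vec z,u,v)$$

*for every $\vec z$ such that $\varphi(\vec z,-,-)$ is constant on each class of $D_\circ(t)$.*

*Proof.* We begin with quantifiers over $D_\approx$. A *pattern* is a variable of type $\nu$, a term $f(\vec X)$ with distinct variables, or $\langle c\rangle X$. Its children are, respectively, none, the $X_i$, and $X$.

Take patterns $P$ and $Q$ with disjoint variables and the same name $c$. Let $(P_1,Q_1),\dots,(P_m,Q_m)$ list the pairs obtained by replacing one pattern by a child, together with the pair of children if both patterns are abstractions. For all such $P$ and $Q$, write

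```
all(Zs,P,Q)  :- φ(Zs,P,Q), all(Zs,P1,Q1), ..., all(Zs,Pm,Qm).
some(Zs,P,Q) :- φ(Zs,P,Q).
some(Zs,P,Q) :- some(Zs,Pj,Qj).                  (1 ≤ j ≤ m)
```

The guards make $c$ fresh for $t$, $u$ and $v$, so each recursive call is a move. They also make $c$ fresh for the other parameters. This loses no class: different fresh names give equivalent pairs, and equivalent pairs reach the same classes.

By induction on $|u|+|v|$, for $(u,v)\in D_\approx(t)$, the predicates `all` and `some` say that $\varphi$ holds on all, or on some, of the classes reachable from $(u,v)$. Calling them on $(t,t)$ gives the quantifiers over $D_\approx$. This works under either meaning.

For $D_\sim$ we work under the ∼-meaning. If $\psi(\vec Y,V)$ is definable, then so is $\psi(\vec Y,(A\;B)\cdot V)$, as a relation in $\vec Y,A,B,V$:

```
sw(Ys,A,A,V) :- ψ(Ys,V).
sw(Ys,a,d,V) :- ψ(Ys,(a d)·V).                   (not guarded)
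```

We use this to quantify over the permutations of $\mathrm{supp}(U)$. Transpositions generate them, so the existential form is

$$\varphi^\exists(\vec Z,U,V)\Leftarrow\varphi(\vec Z,U,V)\vee\exists A,B\in\mathrm{supp}(U).\ \varphi^\exists(\vec Z,U,(A\;B)\cdot V).$$

The universal form needs a well-founded recursion. Put

$$\Phi(\vec Z,U,A,V)\Leftarrow\varphi(\vec Z,U,V)\wedge\forall A',B\in\mathrm{supp}(U).\ \bigl(\mathrm{rk}(A',U)\le\mathrm{rk}(A,U)\vee\Phi(\vec Z,U,A',(A'\,B)\cdot V)\bigr).$$

By downward induction on $\mathrm{rk}(a,u)$, the atom $\Phi(\vec z,u,a,v)$ holds exactly when $\varphi(\vec z,u,\pi\cdot v)$ holds for all products

$$\pi=(a_m\;d_m)\cdots(a_1\;d_1),\qquad m\ge0,$$

where $a_i,d_i\in\mathrm{supp}(u)$ and $\mathrm{rk}(a,u)<\mathrm{rk}(a_1,u)<\dots<\mathrm{rk}(a_m,u)$.

When $\mathrm{rk}(a,u)=0$, every permutation $\pi$ of $\mathrm{supp}(u)$ is such a product. Indeed, if $a'$ has the highest rank, then $\pi=(a'\;\pi(a'))\,\pi'$ with $\pi'$ fixing $a'$, and we continue with $\pi'$. So the universal form $\varphi^\forall$ is defined by the guarded clause $\varphi^\forall(\vec Z,U,V)\mathbin{:\!-}\Phi(\vec Z,U,c,V)$.

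Equivalent pairs of $D_\approx$ give rise to the same classes of $D_\sim$. Hence $\varphi^\exists$ and $\varphi^\forall$ are constant on the classes of $D_\approx$, and we apply the quantifiers over $D_\approx$ to them. ∎

### 4.4 Lower bounds

We use the following classical result [Papadimitriou 1985; Grädel 1992]; see also Dantsin et al. [2001].

**Theorem 4.12 (Datalog with Order).** *Consider finite nonempty relational structures whose vocabulary includes a linear order, its successor relation, and predicates for its first and last elements. Let $\mathcal K$ be an isomorphism-closed class of such structures that is decidable in polynomial time. Then some Datalog program derives a designated nullary atom exactly on the members of $\mathcal K$. The program may use equality and the input relations, positively or negatively, and uses no other negation.*

**Theorem 4.13 (Lower Bounds).** *Every set of values of a data type that is decidable in time polynomial in $\kappa_\circ$ is $\circ$-definable.*

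*Proof.* Let $\mathfrak A(t)$ be the structure whose elements are the classes of $D_\circ(t)$. For $x=(u,v)$ and $y=(u',v')$, it has the following relations.

- $x<y$: the orbit of $(t,u,v)$ precedes that of $(t,u',v')$.
- The successor, first-element and last-element relations of $<$.
- Unary relations giving the type and outermost symbol of $u$.
- $\mathit{Same}(x,y)$: $u\sim u'$.
- $\mathit{Slot}(x)$: $v$ is a name in $\mathrm{supp}(u)$. We call $\mathrm{rk}(v,u)$ the rank of the slot $x$.
- $\mathit{Earlier}(x,y)$: both are slots, and $x$ has the smaller rank.
- $\mathit{Child}_i(x,y)$: $u$ has an $i$th child $u_i$, and $u_i\sim u'$.
- $\mathit{Link}_i(x,y)$: both are slots, $u$ has an $i$th child $u_i$, and $(u_i,v)\sim(u',v')$.

Each relation depends only on the classes of $x$ and $y$. When $u$ is an abstraction, the last two do not depend on the name at which it is opened, since that name is outside $\mathrm{supp}(u)$.

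All of these relations, and equality of classes, are testable with $t$ as a parameter. For the successor and the endpoints, apply Proposition 4.11 to $<$ and its complement. For the others, use Lemmas 4.5 and 4.6 and Proposition 4.7, after a case distinction on the patterns matched by $u$, $v$ and $v'$.

The diagram of $t$ can be computed from $\mathfrak A(t)$ in polynomial time. By the observation after Lemma 4.9, the classes of $\mathit{Same}$ correspond exactly to its nodes. Moreover, the class of $u$ contains slots of all ranks $1,\dots,|\mathrm{supp}(u)|$. So $\mathit{Earlier}$ determines the rank of every slot, and hence the size of every support. The relation $\mathit{Child}_i$ gives the $i$th edges. For the $i$th edge from a node, the $j$th entry of the label is the rank of any slot $x$ at that node such that $\mathit{Link}_i(x,y)$ holds for a slot $y$ of rank $j$. It is zero if there is no such $x$.

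Now let a machine decide $L$ within $e\,\kappa_\circ(t)^e$ steps. By Proposition 4.10, this is at most $e\,|\mathfrak A(t)|^{2e}$. Let $\mathcal K$ be the class of ordered structures $\mathfrak A$ accepted by the following procedure:

1. Compute a diagram as above, listing the nodes in the order of their least elements. Reject if this fails.
2. Run the machine for $e\,|\mathfrak A|^{2e}$ steps, and accept if it accepts.

This class is isomorphism-closed and decidable in polynomial time, and $\mathfrak A(t)\in\mathcal K$ if and only if $t\in L$. Take a Datalog program for it by Theorem 4.12. Using equality, arrange that the variables in each head are distinct.

We translate this program. Give every predicate the extra parameter $t$, and replace every variable by a pair of variables. Replace each input literal by the relation that defines it. Bind the pairs that occur only in a body by the existential quantifier of Proposition 4.11.

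By induction on $n$, the $n$th stage of the translated definition holds of pairs from $D_\circ(t)$ exactly when the $n$th stage of the Datalog program holds of their classes. The induction hypothesis supplies the constancy on classes that Proposition 4.11 requires. So the translation of the designated atom defines $L$. ∎

### 4.5 Summary

The two characterizations combine into a description of all the ways in which the two meanings of one predicate can differ.

**Theorem 4.14.** *Fix a finite signature with one name type, and let $L_\approx$ and $L_\sim$ be sets of values of a data type. The following are equivalent.*

1. *Some predicate of a name-restricted cons-free program defines $L_\approx$ under ≈-resolution and $L_\sim$ under ∼-resolution.*
2. *We have $L_\approx\subseteq L_\sim$, the set $L_\approx$ is decidable in time polynomial in $2^bM$, and $L_\sim$ is decidable in time polynomial in $w!\,N$.*

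*In particular, a set is $\circ$-definable if and only if it is decidable in time polynomial in $\kappa_\circ$.*

*Proof.* The last sentence restates Theorems 4.4 and 4.13. Since $H^\approx\subseteq H^\sim$, (1) implies (2).

Assume (2). By Theorem 4.13, a guarded program defines $L_\approx$ by a predicate `q1`, and a program with disjoint predicates ∼-defines $L_\sim$ by `q2`. Take their union and add

```
main(T) :- q1(T).
main(T) :- gate(c), q2(T).
gate(a).                                         (not guarded)
```

The last clause has no fresh instance, while its instances cover all names. So `main` defines $L_\approx$ under ≈-resolution, and $L_\approx\cup L_\sim=L_\sim$ under ∼-resolution. ∎

## 5. APPLICATIONS

### 5.1 Separating the two rules

Write $\mathrm E=\mathrm{DTIME}(2^{O(n)})$ and $\mathrm F=\mathrm{DTIME}(2^{O(n\log n)})$. The time hierarchy theorem gives $\mathrm P\subsetneq\mathrm E\subsetneq\mathrm F$ [Hartmanis and Stearns 1965].

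A *coding* assigns a value $t_x$ to each bit string $x$ of length $n\ge1$, subject to two conditions.

1. We have $|t_x|=O(n)$, $N(t_x)\ge n$ and $w(t_x)\ge n$.
2. Distinct strings get distinct orbits. In polynomial time, one can compute $t_x$ from $x$, and can find from a term $t$ the string $x$ with $t\sim t_x$ or report that there is none.

For a set $S$ of nonempty bit strings, let $L_S$ be the union of the orbits of the $t_x$ with $x\in S$.

**Lemma 5.1.** *For any coding:*

1. *$L_S$ is ∼-definable if and only if $S\in\mathrm F$.*
2. *If $b(t_x)=0$ for all $x$, then $L_S$ is ≈-definable if and only if $S\in\mathrm P$.*
3. *If $b(t_x)\ge n$ for all $x$, then $L_S$ is ≈-definable if and only if $S\in\mathrm E$.*

*Proof.* In the three cases, $\kappa_\circ(t_x)$ is $2^{\Theta(n\log n)}$, $\Theta(n)$ and $2^{\Theta(n)}$ respectively. We apply Theorem 4.14.

A machine for $L_S$ yields one for $S$, since the diagram of $t_x$ is computable in polynomial time. Conversely, fix $e$ with $|t_x|\le e\,N(t_x)$ for all $x$. Given the diagram of $t$, compute $|t|$ and reject if it exceeds $e\,N(t)$. Otherwise unfold the diagram, look for $x$, and run the machine for $S$ on it. ∎

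**Corollary 5.2 (Lists of Names).** *The ≈-definable sets of lists of names are exactly the equivariant sets decidable in polynomial time. Some ∼-definable set of lists of names is EXPTIME-complete.*

*Proof.* For a list, $b=0$, and both $M$ and $|t|$ are linear in its length. This gives the first statement.

Code $x$ by the list $[a_1,a_1',\dots,a_n,a_n']$, where $a_i'=a_i$ if $x_i=1$ and the names are otherwise distinct. By padding, $\mathrm E$ contains an EXPTIME-complete set $S$. The set $L_S$ is polynomial-time equivalent to $S$, and is ∼-definable by Lemma 5.1. ∎

**Corollary 5.3 (Closed λ-Terms).** *Over the signature with $\mathit{var}$, $\mathit{app}$ and $\mathit{lam}$, some ≈-definable set of closed λ-terms is EXPTIME-complete. Some ∼-definable set of closed λ-terms is not ≈-definable.*

*Proof.* Code $x$ by $\lambda a_1\dots\lambda a_n.\,z_1\cdots z_n$, where $z_i$ is $a_i$ if $x_i=0$ and is $(a_i\,a_i)$ otherwise. Here $b=w=n$. Apply Lemma 5.1 to an EXPTIME-complete set in $\mathrm E$, and to a set in $\mathrm F\setminus\mathrm E$. ∎

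By contrast, a first-order cons-free program that receives λ-terms in de Bruijn notation decides only polynomial-time properties. On closed λ-terms, therefore, first-order resolution, ≈-resolution and ∼-resolution give three strictly increasing classes.

### 5.2 When the two rules have the same power

**Theorem 5.4.** *The ≈-definable and ∼-definable subsets of a data type $\delta$ coincide if and only if the values of type $\delta$ have a bounded number of name leaves.*

*Proof.* If the number of name leaves is bounded, so is $w$. Then $\kappa_\sim=O(N)=O(\kappa_\approx)$, and every ∼-definable set is ≈-definable. The opposite inclusion always holds.

Suppose that the number is unbounded. In a term with many name leaves, walk from the root to a name leaf, always entering a child with the most name leaves. Their number drops only at a function symbol that has a name leaf under another argument, and then by a factor of at most its arity. So the path can be made to contain arbitrarily many such nodes, and two of them have the same data type. The term thus has the form $C_0[C[s]]$, where the context $C$ has the same type as its hole and contains a name leaf.

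Let $t_x$ have the shape of $C_0[C^{2n}[s]]$. Fill one designated leaf in each copy of $C$ with the successive entries of the list from Corollary 5.2. Fill all other name leaves with one further name, and make every binder vacuous. The nested copies have different sizes, so $N(t_x)\ge n$. This is a coding with $b=0$. By Lemma 5.1, any $S\in\mathrm E\setminus\mathrm P$ separates the two classes. ∎

### 5.3 Lifting the name restriction

Call a program *generalized* if its swappings and abstractions may also use variables of type $\nu$ that occur in the head. The two meanings are defined as before.

**Corollary 5.5.** *Under either meaning, generalized cons-free programs define exactly the sets of values of a data type that are decidable in time polynomial in $w!\,N$.*

*Proof.* By guarding first if necessary, it suffices to prove the upper bound for the ∼-meaning. There are finitely many ways in which the name variables of a clause can be equal to each other and to its names. For each way, replace these variables by old or new names accordingly. The resulting clauses are name-restricted and cons-free, and together they have the same instances as the original clause. So Theorem 4.4 applies.

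For the lower bound, the only unguarded clauses used in Theorem 4.13 are those for `sw`. Replace each by

```
sw(Ys,A,B,V) :- ψ(Ys,(A B)·V).
```

This preserves the ∼-meaning. The new clause contains no names, so the whole program is guarded and its two meanings agree. ∎

## 6. COMPARISON WITH PREVIOUS WORK

### 6.1 Nominal logic programming

The two resolution rules, the name restriction, and the clause `gate(a)` as an example of incompleteness are taken from Cheney and Urban [2008]. Guarding is a cons-free way of writing their И-goal translation. That paper and Urban and Cheney [2005] identify clauses for which ≈-resolution is complete. Gacek [2010] translates αProlog specifications into a logic with higher-order abstract syntax.

The known complexity results distinguish the costs of a single step. Nominal unification [Urban et al. 2004] can be done in quadratic time [Levy and Villaret 2010], while equivariant unification is NP-hard [Cheney 2010]. Our separation has a different source. For a fixed cons-free program and ground goals, one step takes polynomial time under either rule. The rules differ in the number of states that they can reach.

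### 6.2 Programs that create no data

The closest result is that of Givan and McAllester [2002]. They show that *superficial* rule sets, which create no terms under forward chaining, capture time polynomial in the DAG size of a first-order term. For a signature without names, both of our measures equal the DAG size, and Theorem 4.14 becomes a backward-chaining form of their theorem. The plan of Section 4.4, to define an ordered database and then appeal to Datalog, is theirs. Their database has one element for each subterm. Ours has one for each class of pairs of subterms, and can be exponentially or factorially larger than the input.

Jones [2001] characterizes polynomial time and a hierarchy of exponential classes by cons-free functional programs. Kop and Simonsen [2016] obtain $\mathrm E$ and the hierarchy above it from cons-free rewriting with unrestricted evaluation. There are related characterizations by higher-order Datalog [Charalambidis et al. 2019; 2026]. In these systems the inputs contain no binders, and the extra memory lies in functions, relations or unevaluated calls. In ours, each argument is a name or a renamed subterm of the input, under boundedly many abstractions. We know of no earlier exact characterization for cons-free programs over nominal terms.

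### 6.3 Representations of terms with names

Representing an element by an orbit and a list of names is standard in nominal automata theory [Bojańczyk et al. 2014]. Sharing subterms up to renaming, as our diagrams do, also underlies slotted e-graphs [Schneider et al. 2025].

For closed terms, $M$ essentially counts the distinct subterms in the co-de Bruijn notation of McBride [2018], where scopes are related by order-preserving embeddings. Venhoek et al. [2018] use the fact that, over *ordered* names, an orbit of pairs is described by a word that interleaves two supports. Proposition 4.3 shows that ≈-resolution is confined to a count of the same order, although nominal logic has no order on names. The order is supplied by the times at which the names were introduced.

## 7. CONCLUSIONS

Matching modulo α-equivalence gives a read-only program writable memory. Beyond pointers to subterms, this memory amounts to $\Theta(b)$ bits under ≈-resolution and $\Theta(w\log w)$ bits under ∼-resolution. Programs can use all of it, which yields exact time classes. The smaller class depends on both ≈-resolution and the name restriction, and giving up either one yields the larger class.

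These results concern fixed programs, ground queries and one name type. The time bounds describe tabled evaluation rather than depth-first search. We have not determined the power of programs with at most one atom in each clause body, for which one would expect corresponding space classes.

## REFERENCES

Bojańczyk, M., Klin, B., and Lasota, S. 2014. Automata theory in nominal sets. *Logical Methods in Computer Science 10*, 3.

Charalambidis, A., Kostopoulos, B., and Rondogiannis, P. 2026. From time to space: The impact of linearity in higher-order Datalog. arXiv:2606.02394.

Charalambidis, A., Nomikos, C., and Rondogiannis, P. 2019. The expressive power of higher-order Datalog. *Theory and Practice of Logic Programming 19*, 5–6.

Cheney, J. 2010. Equivariant unification. *Journal of Automated Reasoning 45*, 3.

Cheney, J. and Urban, C. 2008. Nominal logic programming. *ACM Transactions on Programming Languages and Systems 30*, 5. arXiv:cs/0609062.

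Dantsin, E., Eiter, T., Gottlob, G., and Voronkov, A. 2001. Complexity and expressive power of logic programming. *ACM Computing Surveys 33*, 3.

Gacek, A. 2010. Relating nominal and higher-order abstract syntax specifications. In *PPDP 2010*. arXiv:1003.5447.

Givan, R. and McAllester, D. 2002. Polynomial-time computation via local inference relations. *ACM Transactions on Computational Logic 3*, 4. arXiv:cs/0007020.

Grädel, E. 1992. Capturing complexity classes by fragments of second-order logic. *Theoretical Computer Science 101*, 1.

Hartmanis, J. and Stearns, R. E. 1965. On the computational complexity of algorithms. *Transactions of the American Mathematical Society 117*.

Jones, N. D. 2001. The expressive power of higher-order types or, life without CONS. *Journal of Functional Programming 11*, 1.

Kop, C. and Simonsen, J. G. 2016. Complexity hierarchies and higher-order cons-free rewriting. In *FSCD 2016*. arXiv:1604.08936.

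Levy, J. and Villaret, M. 2010. An efficient nominal unification algorithm. In *RTA 2010*.

McBride, C. 2018. Everybody's got to be somewhere. In *MSFP 2018*, EPTCS 275. arXiv:1807.04085.

Papadimitriou, C. H. 1985. A note on the expressive power of Prolog. *Bulletin of the EATCS 26*.

Schneider, R., Rossel, M., Shaikhha, A., Goens, A., Kœhler, T., and Steuwer, M. 2025. Slotted e-graphs: First-class support for (bound) variables in e-graphs. In *PLDI 2025*.

Urban, C. and Cheney, J. 2005. Avoiding equivariance in Alpha-Prolog. In *TLCA 2005*.

Urban, C., Pitts, A. M., and Gabbay, M. J. 2004. Nominal unification. *Theoretical Computer Science 323*.

Venhoek, D., Moerman, J., and Rot, J. 2018. Fast computations on ordered nominal sets. In *ICTAC 2018*. Extended version: arXiv:1902.08414.

## APPENDIX A. PROOFS FROM SECTION 4.2

All clauses are guarded, and $A,B$ have type $\nu$. A clause mentioning `Xi` is included for each argument index $i$.

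**Lemma 4.5.** *Equality of names and freshness are testable. If $\varphi(\vec Z,A)$ is definable and $V$ is among $\vec Z$, then $\exists A\in\mathrm{supp}(V).\varphi$ and $\forall A\in\mathrm{supp}(V).\varphi$ are definable.*

*Proof.* The constraints $A\approx B$ and $A\#B$ are complementary. The complement of $A\#V$ is defined by

```
occ(A, A).
occ(A, f(Xs))  :- occ(A, Xi).
occ(A, ⟨c⟩X)   :- occ(A, X).
```

In the last clause, the guard ensures that $c$ differs from $A$. For the quantifiers, write

```
each(Zs, A)      :- A # V.
each(Zs, A)      :- φ(Zs, A).
each(Zs, f(Xs))  :- each(Zs, X1), ..., each(Zs, Xn).
each(Zs, ⟨c⟩X)   :- each(Zs, X).

one(Zs, A)       :- occ(A, V), φ(Zs, A).
one(Zs, f(Xs))   :- one(Zs, Xi).
one(Zs, ⟨c⟩X)    :- one(Zs, X).
```

By induction on the size of $y$, the atoms $\mathit{each}(\vec z,y)$ and $\mathit{one}(\vec z,y)$ say that $\varphi(\vec z,a)$ holds for all, or for some, $a\in\mathrm{supp}(y)\cap\mathrm{supp}(v)$. In the abstraction case the guard gives $c\#v$, so opening $y$ at $c$ does not change this intersection. Now take $y=v$. ∎

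**Lemma 4.6.** *The relation $\mathrm{rk}(A,U)<\mathrm{rk}(B,V)$ is testable.*

*Proof.* We first compare two names within one term.

```
bef(A, B, A)      :- A # B.
bef(A, B, f(Xs))  :- B # X1, ..., B # X(i-1), bef(A, B, Xi).
bef(A, B, ⟨c⟩X)   :- bef(A, B, X).
```

By induction on size, $\mathit{bef}(a,d,v)$ says that some free occurrence of $a$ in $v$ is strictly to the left of every free occurrence of $d$. For $a,d\in\mathrm{supp}(v)$, this means $\mathrm{rk}(a,v)<\mathrm{rk}(d,v)$. Using Lemma 4.5, define

$$\mathit{lt}(A,U,B,V)\Leftarrow\mathit{occ}(B,V)\wedge\Bigl(A\#U\vee\exists B'\in\mathrm{supp}(V).\bigl(\mathit{bef}(B',B,V)\wedge\mathit{le}(A,U,B',V)\bigr)\Bigr),$$

$$\mathit{le}(A,U,B,V)\Leftarrow A\#U\vee\Bigl(\mathit{occ}(B,V)\wedge\forall A'\in\mathrm{supp}(U).\bigl(A'\approx A\vee\mathit{bef}(A,A',U)\vee\mathit{lt}(A',U,B,V)\bigr)\Bigr).$$

Put $i=\mathrm{rk}(A,U)$ and $j=\mathrm{rk}(B,V)$, and read $\mathit{lt}$ as $i<j$ and $\mathit{le}$ as $i\le j$.

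- The first right side says that $j\ge1$, and that either $i=0$ or $i\le j'$ for some $1\le j'<j$. This is equivalent to $i<j$.
- The second says that $i=0$, or else that $j\ge1$ and $i'<j$ for all $1\le i'<i$. This is equivalent to $i\le j$.

So the intended relations solve the recursion, and hence contain its least solution. Conversely, each true instance follows from true instances with smaller $i+j$, so it belongs to the least solution. Finally, the complement of $\mathit{lt}(A,U,B,V)$ is $\mathit{le}(B,V,A,U)$. ∎
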